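# AN IMPOSSIBILITY THEOREM FOR MEMORYLESS PROJECTION METHODS AND VARIATIONAL INEQUALITY PROBLEMS WITHOUT COMMON SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic, translation invariant rules which compute a point $W_Ax$ from $x$ and finitely many values of a monotone $k$-Lipschitz mapping $A$ on a Hilbert space, and whose fixed points are the zeros of $A$. No regularity of the rule and no bound on the number of evaluations is assumed. We prove that, in dimension at least two, no such rule makes $W_A$ nonexpansive for every $A$. In dimension at least four, for every such rule and every $\alpha\in(0,1)$, the iteration $x_{n+1}=\alpha SW_Ax_n+(1-\alpha)x_n$ has a nonconstant periodic orbit for some $A$ and some nonexpansive $S$ with bounded range. So no such rule frees the theorems of Nadezhkina–Takahashi and Kubota–Takahashi–Takeuchi from the assumption that a common solution exists. For the extragradient step of any fixed size $a\in(0,1/k)$, suitable data make the iteration reproduce a small-time map of any compactly supported Lipschitz flow. In contrast, storing one additional vector restores weak convergence for all $a\in(0,1/k)$ and all nonexpansive $S$ with bounded range.

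2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65K15.

*Key words and phrases.* Variational inequality problem, extragradient method, nonexpansive mapping, inconsistent problem, periodic orbit.

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $F(T)$ for the fixed point set of a mapping $T$. We call $T$ nonexpansive if it is $1$-Lipschitz, and quasi-nonexpansive if $F(T)\neq\emptyset$ and $\|Tx-u\|\le\|x-u\|$ whenever $u\in F(T)$.

A mapping $A:C\to H$ is monotone, $\varepsilon$-strongly monotone, or $\gamma$-inverse strongly monotone if $\langle x-y,Ax-Ay\rangle$ is always at least $0$, $\varepsilon\|x-y\|^2$, or $\gamma\|Ax-Ay\|^2$, respectively, where $\varepsilon,\gamma>0$. Put
$$VI(C,A)=\{x\in C:\langle y-x,Ax\rangle\ge0,\ \forall y\in C\}.$$
In particular $VI(H,A)=A^{-1}0$. For $a>0$, the projection step and Korpelevich's extragradient step [8] are
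$$V_ax=P_C(x-aAx),\qquad U_ax=P_C(x-aAV_ax).$$

Let $S:C\to C$ be nonexpansive and let $\alpha\in(0,1)$. A point of $F(S)\cap VI(C,A)$ is usually sought through an iteration
$$x_1\in C,\qquad x_{n+1}=\alpha SWx_n+(1-\alpha)x_n, \tag{1.1}$$
where $W$ is built from $A$. We recall two theorems, both for constant parameters. The first was obtained by Takahashi and Toyoda [18] in 2003.

**Theorem 1.1.** *Let $A$ be $\gamma$-inverse strongly monotone, let $0<a<2\gamma$ and let $W=V_a$. If $F(S)\cap VI(C,A)\ne\emptyset$, then the sequence (1.1) converges weakly to a point of this set.*

In 2006, Nadezhkina and Takahashi [10] reached the same conclusion for a monotone $k$-Lipschitz mapping $A$, with $W=U_a$ and $0<a<1/k$. Kubota, Takahashi and Takeuchi [9] isolated the structure behind this result. A quasi-nonexpansive mapping $W:C\to C$ satisfies their Condition (E) with $V_a$ if there are $M_1,M_2>0$ such that
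$$\|Wx-x\|\le M_1\|V_ax-x\|,\qquad \|x-V_ax\|^2\le M_2(\|x-u\|^2-\|Wx-u\|^2)$$
for all $x\in C$ and $u\in VI(C,A)$. When $VI(C,A)\neq\emptyset$, the condition implies $F(W)=VI(C,A)$, and it holds for $U_a$ if $0<a<1/k$. The following is a case of [9, Theorem 4.2].

**Theorem 1.2.** *Let $A$ be monotone and $k$-Lipschitz, and let $W$ satisfy Condition (E) with $V_a$. If $F(S)\cap VI(C,A)\ne\emptyset$, then the sequence (1.1) converges weakly to a point of this set.*

The common solution plays different roles in these theorems. In Theorem 1.1 the mapping $SV_a$ is nonexpansive. Hence (1.1) converges weakly as soon as $SV_a$ has a fixed point, for instance when $S(C)$ is bounded. In Theorem 1.2 the mapping $W$ is only quasi-nonexpansive, and every estimate is made relative to a common solution. The existence of one is hard to verify, and an arbitrarily small change of the data can destroy it. This raises two questions for monotone Lipschitz mappings.

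1. Can a better choice of $W$ be nonexpansive?
2. If not, can it at least make (1.1) converge without a common solution?

The resolvent of $A$ has both properties, but it is defined implicitly. We answer the questions for every deterministic, translation invariant procedure that uses finitely many values of $A$ and has the right fixed points (Definition 2.4). Line searches and inner loops with adaptive stopping tests are included.

Both answers are negative, already for $C=H$: the first when $\dim H\ge2$ (Theorem 4.1), and the second when $\dim H\ge4$ (Theorem 4.2). These are our principal results. Theorem 4.3 shows that, for $W=U_a$, the iteration can follow an arbitrary compactly supported Lipschitz flow, even when $S$ is an orthogonal projection and $A$ is strongly monotone with a small modulus. Theorem 4.4 shows that one vector of memory removes the obstruction.

Compositions of two exact resolvents without a common fixed point were analysed by Bauschke, Combettes and Reich [3]. Gorbunov, Loizou and Gidel [6] showed by example that $U_a$ need not be nonexpansive. Restrictions on the contractivity of explicit Runge–Kutta methods are also known [5, 15]. Ryu [14] proved an impossibility theorem for frugal splittings of three operators, which is likewise overcome by storing more variables.

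These negative results concern formulas with fixed coefficients. To our knowledge, none was available for arbitrary adaptive procedures. We borrow the adversary viewpoint from [12] and the use of interpolation to produce cycles from [7].

Our negative results require that $W$ be independent of $n$ and have no access to $S$ or to earlier iterates. They do not exclude algorithms of a different form; see Remark 2.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $B(z,r)$ is a closed ball. For $x,y\in H$, $u\in C$ and real $\lambda$,
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2, \tag{2.1}$$
$$\langle x-P_Cx,u-P_Cx\rangle\le0. \tag{2.2}$$
We shall use Rademacher's theorem and Lebesgue's differentiation and density theorems.

A mapping $A$ is $\gamma$-inverse strongly monotone exactly when $I-2\gamma A$ is nonexpansive. So the Kirszbraun–Valentine theorem (see [2]) has the following form.

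**Lemma 2.1.** *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. The same holds for $\gamma$-inverse strongly monotone mappings.*

Parts (1) and (2) of the next lemma are standard; see [2]. Part (3) is due to Baillon, Bruck and Reich [1].

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive.*

1. *If $T(C)$ is bounded, then $F(T)\ne\emptyset$.*
2. *Let $F(T)\neq\emptyset$ and $\{x_n\}\subset C$. If $x_n-Tx_n\to0$ and $\{\|x_n-p\|\}$ converges for each $p\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*
3. *If $F(T)=\emptyset$, then $\|(\alpha T+(1-\alpha)I)^nx\|\to\infty$ for all $x\in C$ and $\alpha\in(0,1)$.*

**Lemma 2.3.** *Let $A,A':H\to H$ agree outside the interior of a closed ball $D$. Suppose that $A$ on $H$ and $A'$ on $D$ are both monotone, both $k$-Lipschitz, or both $\gamma$-inverse strongly monotone. Then $A'$ has the same property on $H$.*

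*Proof.* Any segment splits into at most three subsegments, each of which lies in $D$ or misses its interior. Monotonicity and Lipschitz bounds pass from the subsegments to the whole segment. For the third property, apply this to $I-2\gamma A'$. □

Let $A:C\to H$ be monotone and $k$-Lipschitz, and let $0<a<1/k$. For $x\in H$, the mapping $u\mapsto P_C(x-aAu)$ is a contraction of $C$ with constant $ak$. We denote its fixed point by $J_ax$. The mapping $J_a$ is the resolvent, and $F(J_a)=VI(C,A)$.

Let $\mathcal M_k$ be the class of monotone $k$-Lipschitz mappings $A:H\to H$ with $A^{-1}0\neq\emptyset$.

**Definition 2.4.** A *rule* assigns to each finite string $(v_1,\dots,v_j)$ of vectors of $H$, including the empty string, one instruction: either "evaluate at $y$" or "return $b$", for some $y$ or $b$ in $H$.

The *run* on $(A,x)$ begins with the empty string. On the instruction "evaluate at $y$", it appends $A(x+y)$ to the string. On the instruction "return $b$", it stops, and we put $W_Ax=x+b$.

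The rule is *exact for $\mathcal M_k$* if, for every $A\in\mathcal M_k$, the run stops for every $x\in H$ and $F(W_A)=A^{-1}0$.

Translation invariance is built in, because positions are measured from $x$. We assume neither continuity nor measurability, and the lengths of the runs need not be bounded.

The extragradient rule evaluates at $0$, evaluates at $-av_1$, and returns $-av_2$. Other examples are the line search method of [16], the inexact proximal step of [17] with a finite inner loop started at $x$, and any consistent explicit Runge–Kutta step of sufficiently small size for $\dot x=-Ax$.

## 3. Lemmas

In Lemmas 3.1–3.3 we fix $k>0$, a space $H\ne\{0\}$, and a rule which is exact for $\mathcal M_k$.

Let $\mathcal I_k$ be the class of mappings $H\to H$ which are $\gamma$-inverse strongly monotone for some $\gamma>1/k$. Call a family of pairs in $H\times H$ *strict* if any two of its members $(y,v)$ and $(y',v')$ satisfy
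$$v=v'\qquad\text{or}\qquad k\langle y-y',v-v'\rangle>\|v-v'\|^2.$$
The graph of a member of $\mathcal I_k$ is strict. By Lemma 2.1, every finite strict family lies in such a graph, and every strict family lies in the graph of a $1/k$-inverse strongly monotone mapping on $H$.

The first lemma finds a last evaluation on which the output depends.

**Lemma 3.1.** *There are a strict family $\{(y_i,v_i)\}_{i=0}^j$ with $v_0=0$ and a vector $y\in H$ with the following property. Let $\Omega$ be the set of those $v$ for which the family remains strict when $(y,v)$ is added. Then there is a nonconstant mapping $\varphi:\Omega\to H$ such that, for all $A\in\mathcal I_k$ and $x\in H$,*
$$A(x+y_i)=v_i\ \ (0\le i\le j)\quad\Longrightarrow\quad A(x+y)\in\Omega\ \text{ and }\ W_Ax=x+\varphi(A(x+y)). \tag{3.1}$$

*Proof.* Fix $y_0\ne0$ and put $v_0=0$. Call a string $(v_1,\dots,v_j)$ *admissible* if its proper initial segments receive instructions "evaluate at $y_1$", …, "evaluate at $y_j$", and $\{(y_i,v_i)\}_{i=0}^j$ is strict. Call it *terminal* if it receives an instruction "return".

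If $A\in\mathcal I_k$ and $A(x+y_0)=0$, then the run on $(A,x)$ stops and produces only admissible strings. Since every finite strict family can be interpolated in $\mathcal I_k$, each admissible string has a terminal admissible extension. Call an admissible string *decided* if all these extensions return the same vector.

The empty string is undecided. Indeed, by exactness, the run from $x=0$ returns $0$ for $A=0$ and a nonzero vector for $Az=\frac k2(z-y_0)$.

Suppose that every undecided string had an undecided extension by one term. We would obtain an infinite strict family $\{(y_i,v_i)\}_{i\ge0}$. It lies in the graph of a $1/k$-inverse strongly monotone mapping $A$, and $A\in\mathcal M_k$ because $Ay_0=0$. The run on $(A,0)$ would never stop, contrary to exactness.

Hence there is an undecided string $\sigma=(v_1,\dots,v_j)$ all of whose admissible extensions by one term are decided. It is not terminal, so its instruction is "evaluate at $y$" for some $y$. For $v\in\Omega$, let $\varphi(v)$ be the vector returned by the terminal admissible extensions of $(\sigma,v)$. As $\sigma$ is undecided, $\varphi$ is nonconstant. Under the hypothesis of (3.1), the run on $(A,x)$ passes through $(\sigma,A(x+y))$ and remains admissible. This gives (3.1). □

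Put $O_i=\{v:\|v-v_i\|^2<k\langle y-y_i,v-v_i\rangle\}$. This set is empty or is an open ball with $v_i$ on its boundary. Thus $\Omega=\bigcap_i(O_i\cup\{v_i\})$ is convex, and it differs by finitely many points from the open convex set $\Omega_0=\bigcap_iO_i$. Since $\Omega$ has more than one point, $\Omega_0\neq\emptyset$. In particular $y\ne y_i$ for all $i$.

**Lemma 3.2.** *Suppose that, for some $\Lambda$, all the mappings $W_A$ with $A\in\mathcal M_k$ are $\Lambda$-Lipschitz. Then $\varphi$ is Lipschitz on $\Omega$.*

*Proof.* Fix $v\in\Omega$. For $v'\in\Omega\setminus\{v\}$, put $x=\frac2k(v'-v)$. The two families
$$\{(y_i,v_i)\}_i\cup\{(y,v)\},\qquad \{(x+y_i,v_i)\}_i\cup\{(x+y,v')\}$$
are strict. We claim that their union is strict when $v'$ is close to $v$.

Let $(z,u)$ belong to the first family. When it is compared with $(x+y_i,v_i)$, either $u=v_i$, or the required strict inequality holds at $x=0$ and persists for small $x$. The same continuity argument applies to $(x+y,v')$ if $u\ne v$. If $u=v$, then $z=y$ or $(z,u)=(y_i,v_i)$ for some $i$. In both cases $\langle y-z,v'-v\rangle\ge0$, and so
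$$k\langle x+y-z,v'-v\rangle\ge2\|v'-v\|^2>\|v'-v\|^2.$$
This proves the claim.

Choose $A\in\mathcal I_k$ interpolating the union. By (3.1), $W_Ax-W_A0=x+\varphi(v')-\varphi(v)$. Therefore
$$\|\varphi(v')-\varphi(v)\|\le\frac{2(\Lambda+1)}k\|v'-v\|.$$
This holds for each $v\in\Omega$ and all $v'\in\Omega$ near $v$, with the same constant. Hence it holds along every segment of the convex set $\Omega$. □

We now want to make $A$ almost skew-symmetric near $y$. This takes $A$ outside $\mathcal I_k$. The later evaluations, which do not affect the output in (3.1), might then detect the change and react to it. The proof of the next lemma hides the change from them.

**Lemma 3.3.** *Assume the hypothesis of Lemma 3.2, and let $d$ be an integer with $2\le d\le\dim H$. Then there are a $d$-dimensional subspace $Z$ and a nonzero linear mapping $M:Z\to Z$ with the following property.*

*Let $K:Z\to Z$ be skew-symmetric with $\|K\|\le k/8$, let $p_1,\dots,p_N\in Z$, and let $\delta>0$. Then there are $A\in\mathcal M_k$, $t>0$ and $q_1,\dots,q_N\in Z$ such that, for all $i,l$,*
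$$\Big\|\frac{q_i-q_l}t-(p_i-p_l)\Big\|\le\delta,\qquad \frac{\|W_Aq_i-W_Aq_l\|}t\ge\|(I+MK)(p_i-p_l)\|-\delta. \tag{3.2}$$

*Proof.* **Step 1: the choice of $Z$ and $M$.** The mapping $\varphi$ is continuous and nonconstant on $\Omega$. So there are $v',v''\in\Omega_0$ with $\varphi(v')\ne\varphi(v'')$. Let $Z$ be a $d$-dimensional subspace containing $v''-v'$ and $\varphi(v'')-\varphi(v')$.

The restriction $\psi$ of $P_Z\varphi$ to $\Omega_0\cap(v'+Z)$ is Lipschitz and nonconstant. Its derivative therefore has a Lebesgue point $v$ with $M:=D\psi(v)\ne0$.

Let $K$, $p_1,\dots,p_N$ and $\delta$ be given, and extend $K$ by zero on $Z^\perp$. Put $\mu=k/4$ and $L=K+\varepsilon I$, where $\varepsilon\in(0,\mu/2]$ is so small that $E=I+ML$ satisfies
$$\|E(p_i-p_l)\|>\|(I+MK)(p_i-p_l)\|-\delta\qquad\text{for all } i,l. \tag{3.3}$$
Then $\|L\|\le\mu$, and $L$ maps $Z$ bijectively onto $Z$.

Prescribe the value $v_i$ on $B(y_i,r_0)$ for $0\le i\le j$, and the value $v+\mu(z-y)$ at each $z\in B(y,r_0)$. Since $v\in\Omega_0$, for small $r_0>0$ this prescription is consistent and is $\gamma$-inverse strongly monotone for some $\gamma>1/k$. By Lemma 2.1 it extends to some $A_0\in\mathcal I_k$. We take $r_0$ so small that, in addition, $B(y,r_0)$ misses the other balls and $B(v,\mu r_0)\subset\Omega_0$.

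For $x\in Z$ with $\|x\|<r_0/32$, put
$$G(x)=x+\psi(v+Lx).$$
Let $X_0$ be the set of these $x$ at which $G$ is differentiable and $E=DG(x)$ satisfies (3.3). As $v$ is a Lebesgue point of $D\psi$, the set $X_0$ has positive measure in $Z$.

**Step 2: mappings with countably many restrictions.** Fix a countable dense set $Z_0\subset Z$ and put $r_m=4^{-m}r_0$. For each $x\in X_0$, put $x^{(0)}=0$ and choose $x^{(m)}\in Z_0$ with $\|x-x^{(m)}\|\le r_m/32$ for $m\ge1$.

Let $\omega$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be affine in between. Define
$$A^xz=A_0z+\sum_{m=0}^\infty\omega\Big(\frac{\|z-y-x^{(m)}\|}{r_m}\Big)\,(L-\mu I)(x^{(m+1)}-x^{(m)}). \tag{3.4}$$

Write $D_m=B(y+x^{(m)},r_m)$. Since $\|x^{(m+1)}-x^{(m)}\|\le r_m/16$, the ball $D_{m+1}$ lies in the interior of $B(y+x^{(m)},r_m/2)$. Moreover $\bigcap_mD_m=\{y+x\}$.

The $m$th term of the series has Lipschitz constant at most $(2/r_m)(2\mu)(r_m/16)=\mu/4$. It is locally constant off the shell $r_m/2\le\|z-y-x^{(m)}\|\le r_m$, and these closed shells are pairwise disjoint. Hence the partial sums, and so also their uniform limit, are $\mu/4$-Lipschitz. The sum vanishes outside the interior of $D_0=B(y,r_0)$ and equals $(L-\mu I)x$ at $y+x$.

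It follows that $A^x$ is $\frac34\mu$-strongly monotone and $\frac54\mu$-Lipschitz on $D_0$. Thus it is $\frac{48}{25k}$-inverse strongly monotone there, and $A^x\in\mathcal I_k$ by Lemma 2.3. We also have $A^x(x+y_i)=v_i$ and $A^x(x+y)=v+Lx$. So (3.1) gives
$$W_{A^x}x=x+\varphi(v+Lx). \tag{3.5}$$

The run on $(A^x,x)$ uses finitely many points. Hence there is $m\geq1$ such that none of them, except $x+y$, lies in $D_m$. Give $x$ the *label* $(m,x^{(1)},\dots,x^{(m)})$. By (3.4), the label determines both $D_m$ and the restriction of $A^x$ to $H\setminus D_m$.

There are only countably many labels. So, for one label, the set $X\subset X_0$ of points carrying it is not a null set. From now on, $m$ and $D_m$ refer to this label.

The set $X$ need not be measurable. However, almost every point of its closure $\overline X$ is a density point of $\overline X$, and so some $x_*\in X$ is such a point. Consequently,
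$$\operatorname{dist}(x_*+tp,X)=o(t)\quad\text{as } t\downarrow0,\qquad\forall p\in Z. \tag{3.6}$$

**Step 3: one mapping for all nearby runs.** Put $z_*=y+x_*$ and $\rho=r_m/2$, so that $B(z_*,\rho)\subset D_m$. Let $\ell(z)=v+L(z-y)$. On $D_0$, both $\ell$ and $A^{x_*}$ are $\varepsilon$-strongly monotone and $\frac54\mu$-Lipschitz. They agree at $z_*$, so
$$\|\ell(z)-A^{x_*}z\|\le3\mu\|z-z_*\|,\qquad\forall z\in D_0.$$

Put $\eta=\varepsilon/(3\mu)$ and $\chi(s)=\min\{1,\max\{0,\eta\log(\rho/s)\}\}$, with $\chi(0)=1$. Define
$$Az=A^{x_*}z+\chi(\|z-z_*\|)\big(\ell(z)-A^{x_*}z\big).$$
We have $|s\chi'(s)|\le\eta$ almost everywhere. Along a unit speed segment in $D_0$, the derivative of $A$ is therefore, almost everywhere, a convex combination of the derivatives of $A^{x_*}$ and $\ell$, plus a vector of norm at most $3\mu\eta=\varepsilon$. Hence $A$ is monotone and $2\mu$-Lipschitz on $D_0$. Lemma 2.3 and $Ay_0=0$ now give $A\in\mathcal M_k$.

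Let $x\in X$ and $\|x-x_*\|\le\rho e^{-1/\eta}$. Outside $D_m$ we have $A=A^{x_*}=A^x$. Also $A(x+y)=v+Lx=A^x(x+y)$. Thus $A$ and $A^x$ agree at every point used by the run on $(A^x,x)$, and the runs on $(A,x)$ and $(A^x,x)$ coincide. By (3.5),
$$P_ZW_Ax=G(x).$$

Finally, (3.6) provides points $q_i\in X$ with $q_i=x_*+tp_i+o(t)$. For small $t$,
$$\|W_Aq_i-W_Aq_l\|\ge\|G(q_i)-G(q_l)\|=t\|DG(x_*)(p_i-p_l)\|+o(t).$$
Since $DG(x_*)$ satisfies (3.3), we obtain (3.2) for sufficiently small $t$. □

The following lemma converts expansion into periodic orbits.

**Lemma 3.4.** *Let $W:H\to H$ and $\alpha\in(0,1)$. Let $q_1,\dots,q_N$ be distinct points, where $N\ge2$. Put $q_{N+1}=q_1$ and $s_i=q_i+(q_{i+1}-q_i)/\alpha$. Suppose that*
$$\|s_i-s_l\|\le\|Wq_i-Wq_l\|\qquad\text{for all } i,l.$$
*Then there is a nonexpansive mapping $S$ of $H$ into the convex hull of $s_1,\dots,s_N$ for which $q_1,\dots,q_N$ is a periodic orbit of (1.1).*

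*Proof.* Extend the nonexpansive assignment $Wq_i\mapsto s_i$ by Lemma 2.1, and compose the extension with the metric projection onto the convex hull. The resulting mapping satisfies $\alpha SWq_i+(1-\alpha)q_i=q_{i+1}$. □

Our last lemma is the usual extragradient estimate (compare [11] and [9, Lemma 3.5]), applied after subtracting a constant vector from $A$.

**Lemma 3.5.** *Let $A:C\to H$ be monotone and $k$-Lipschitz, and let $0<a<1/k$. For $x,p\in H$ and $w\in C$, put*
$$h=p-J_ap,\qquad y=P_C(x-aAw),\qquad z=P_C(x-aAy).$$
*Then*
$$\|z-J_ap\|^2\le\|x-p\|^2-\|x-y-h\|^2+a^2k^2\|y-w\|^2. \tag{3.7}$$

*Proof.* Put $q=J_ap$, $\tilde x=x-h$ and $\tilde Au=aAu-h$. Then
$$q=P_C(q-\tilde Aq),\qquad y=P_C(\tilde x-\tilde Aw),\qquad z=P_C(\tilde x-\tilde Ay).$$
By monotonicity and (2.2), $\langle\tilde Ay,y-q\rangle\ge\langle\tilde Aq,y-q\rangle\ge0$. Applying (2.2) to $z$ and to $y$, we get
$$\begin{aligned}
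\|z-q\|^2-\|\tilde x-q\|^2+\|\tilde x-y\|^2+\|z-y\|^2
&=2\langle\tilde x-z,q-z\rangle+2\langle\tilde x-y,z-y\rangle\\
&\le2\langle\tilde Ay,q-z\rangle+2\langle\tilde Aw,z-y\rangle\\
&\le2\langle\tilde Aw-\tilde Ay,z-y\rangle\\
&\le a^2k^2\|w-y\|^2+\|z-y\|^2.
\end{aligned}$$
As $\tilde x-q=x-p$, this is (3.7). □

For $w=J_ax$ we have $y=z=J_ax$, and (3.7) becomes the familiar inequality
$$\|J_ax-J_ap\|^2\le\|x-p\|^2-\|(x-J_ax)-(p-J_ap)\|^2. \tag{3.8}$$

## 4. Main Results

We begin with the first question of the Introduction.

**Theorem 4.1.** *Let $H\neq\{0\}$ be a Hilbert space and let $k>0$. A rule which is exact for $\mathcal M_k$, and for which every $W_A$ with $A\in\mathcal M_k$ is nonexpansive, exists if and only if $\dim H=1$.*

*Proof.* On the real line, a monotone $k$-Lipschitz mapping is $1/k$-inverse strongly monotone, and $W_A=I-A/k$ has the required properties.

Let $\dim H\ge2$ and suppose that such a rule exists. Take $Z$ and $M$ from Lemma 3.3 with $d=2$. Let $K$ be $k/8$ times a rotation of $Z$ through a right angle. Since $K$ is invertible, there is $p\in Z$ with $MKp\ne0$. Then
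$$\|(I+MK)p\|^2+\|(I-MK)p\|^2=2\|p\|^2+2\|MKp\|^2>2\|p\|^2.$$
Replacing $K$ by $-K$ if necessary, we have $\|(I+MK)p\|>\|p\|$. Apply (3.2) with $p_1=p$, $p_2=0$ and small $\delta$. It gives $A\in\mathcal M_k$ and points with $\|W_Aq_1-W_Aq_2\|>\|q_1-q_2\|$, a contradiction. □

The expansion found here may be very slight. Nevertheless, no fixed amount of averaging in (1.1) compensates for it.

**Theorem 4.2.** *Let $H$ be a Hilbert space with $\dim H\ge4$, let $k>0$ and let $\alpha\in(0,1)$. For every rule which is exact for $\mathcal M_k$, there are $A\in\mathcal M_k$, a nonexpansive mapping $S:H\to H$ with relatively compact range, and $x_1\in H$ such that the sequence*
$$x_{n+1}=\alpha SW_Ax_n+(1-\alpha)x_n$$
*is periodic and nonconstant. In particular, it does not converge weakly.*

*Proof.* For $N=2$, the points in Lemma 3.4 satisfy $\|s_1-s_2\|=(2/\alpha-1)\|q_1-q_2\|$. So, if some $W_A$ is not $(2/\alpha-1)$-Lipschitz, that lemma gives an orbit of period two. Otherwise Lemma 3.3 applies, and we take $Z$ and $M$ from it with $d=4$.

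Choose a unit vector $e\in Z$ with $Me\ne0$. Choose orthonormal vectors $f_1,f_2\in Z$ orthogonal to both $e$ and $Me$. Put
$$Kx=\frac k8\big(\langle x,f_1\rangle e-\langle x,e\rangle f_1\big).$$
For $x=\xi_1f_1+\xi_2f_2$ we have
$$\|(I+MK)x\|^2=\|x\|^2+c\,\xi_1^2,\qquad c=\frac{k^2\|Me\|^2}{64}>0.$$

On the plane with basis $f_1,f_2$, consider
$$Q=\begin{pmatrix}1&-\sqrt2\\ \sqrt2&-1\end{pmatrix},\qquad R=(\cos\theta) I+(\sin\theta) Q,\qquad T=I+\frac{R-I}\alpha,$$
where $\theta=2\pi/N$. Since $Q^2=-I$, the points $p_i=R^if_1$, $1\le i\le N$, are distinct and $p_{N+1}=p_1$. Since $\langle Qx,x\rangle=\xi_1^2-\xi_2^2$,
$$\|Tx\|^2=\|x\|^2+\frac{2\theta}\alpha(\xi_1^2-\xi_2^2)+O(\theta^2)\|x\|^2.$$
Fix $N$ so large that this is less than $\|x\|^2+c\,\xi_1^2$ for all $x\neq0$ in the plane. Then
$$\|Tp_i-Tp_l\|<\|(I+MK)(p_i-p_l)\|,\qquad i\ne l.$$

Note that $Tp_i=p_i+(p_{i+1}-p_i)/\alpha$. These finitely many inequalities are strict. Hence, for small $\delta$, the points $q_i$ given by (3.2) are distinct and satisfy the hypothesis of Lemma 3.4 with $W=W_A$. That lemma supplies $S$. □

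For the extragradient step, $S$ can be a linear projection and the dynamics can be prescribed.

**Theorem 4.3.** *Let $k>0$, $a\in(0,1/k)$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. Let $\phi_t$ be the flow of a Lipschitz vector field on $\mathbb R^d$ which vanishes outside $B(0,\frac12)$, and let $D$ be the closed unit ball of $\mathbb R^d$. On $H=\mathbb R^d\times\mathbb R^{d+1}$, put $S(\xi,\zeta)=(\xi,0)$.*

*Then there is a compact convex set $D'=-D'\subset B(0,2\delta)$ in $\mathbb R^{d+1}$ with the following property. For every sufficiently small $\tau>0$, there is a strongly monotone $k$-Lipschitz mapping $A$ of $C=D\times D'$ into $H$ such that*
$$\alpha SU_ax+(1-\alpha)x=(\phi_\tau(\xi),0),\qquad\forall x=(\xi,0)\in C.$$

*Proof.* Put
$$\lambda=\frac{ak}4,\qquad \varepsilon=\Big(\frac{\lambda^2\delta}8\Big)^2,\qquad \mu=\sqrt{\varepsilon(1-\varepsilon)},\qquad \theta(s)=1+\frac{2s}{\lambda\delta}.$$
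Let $D'=\{(\eta,s)\in\mathbb R^d\times\mathbb R:\|\eta\|\le\mu,\ |s|\le\delta\}$. On $[-\delta,\delta]$ we have $\mu|\theta|\le3\lambda/8$ and $\mu|\theta'|\le\lambda/4$. Define on $C$
$$A_0(\xi,\eta,s)=\big(\varepsilon\xi+\mu\theta(s)\eta,\ \ \lambda\eta-\mu\theta(s)\xi,\ \ \lambda(s+\delta)\big).$$
Its Lipschitz constant is at most $\lambda+\frac38\lambda+\frac{\sqrt2}4\lambda\le ak/2$.

For $x=(\xi,\eta,s)$ and $x'=(\xi',\eta',s')$ in $C$, write $\Delta\xi=\xi-\xi'$, and similarly for the other variables. Then
$$\begin{aligned}
\langle A_0x-A_0x',x-x'\rangle={}&\varepsilon\|\Delta\xi\|^2+\lambda\|\Delta\eta\|^2+\lambda|\Delta s|^2\\
&+\mu(\theta(s)-\theta(s'))\big(\langle\eta',\Delta\xi\rangle-\langle\xi',\Delta\eta\rangle\big).
\end{aligned}$$
The absolute value of the last term is at most
$$\frac\lambda4|\Delta s|\big(\sqrt\varepsilon\|\Delta\xi\|+\|\Delta\eta\|\big)\le\frac\lambda4|\Delta s|^2+\frac{\lambda\varepsilon}8\|\Delta\xi\|^2+\frac\lambda8\|\Delta\eta\|^2.$$
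So $A_0$ is $\varepsilon/2$-strongly monotone.

Put $f_\tau=(\phi_\tau-I)/\alpha$. This mapping vanishes outside $B(0,\frac12)$. By Gronwall's inequality, its supremum norm and its Lipschitz constant tend to $0$ with $\tau$. Define $A$ by
$$aA(\xi,\eta,s)=A_0(\xi,\eta,s)+\Big(\frac s{\lambda\delta}f_\tau\Big(\frac\xi{1-\varepsilon}\Big),\,0,\,0\Big).$$
For small $\tau$ the added term is $\varepsilon/4$-Lipschitz on $C$, and $I+f_\tau$ maps $D$ into $D$. In particular, $A$ is strongly monotone and $k$-Lipschitz.

Let $x=(\xi,0,0)\in C$. Then $V_ax=((1-\varepsilon)\xi,\mu\xi,-\lambda\delta)$. Since $\theta(-\lambda\delta)=-1$, the first component of $aAV_ax$ is
$$\varepsilon(1-\varepsilon)\xi-\mu^2\xi-f_\tau(\xi)=-f_\tau(\xi).$$
As $C$ is a product, $SU_ax=(\xi+f_\tau(\xi),0)$. The assertion follows from $\xi+\alpha f_\tau(\xi)=\phi_\tau(\xi)$. □

**Remark 1.** The iteration of [10] can thus have invariant circles, horseshoes, or any other compact invariant set of a Lipschitz flow. The unique point of $VI(C,A)$ lies within $2\delta$ of $F(S)$. As $\delta\to0$ the motion becomes slower, but the invariant sets keep their size.

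We now modify the extragradient step so that it remembers an estimate $g_n$ of the gap between the two problems.

**Theorem 4.4.** *Let $C$ be a non-empty closed convex subset of a Hilbert space $H$. Let $A:C\to H$ be monotone and $k$-Lipschitz, and let $S:C\to C$ be nonexpansive. Let $a\in(0,1/k)$, $\alpha\in(0,1)$ and $\beta=1-a^2k^2$. Starting from $x_1\in C$ and $g_1\in H$, define*
$$\begin{gathered}
w_n=P_C(x_n-g_n),\qquad y_n=P_C(x_n-aAw_n),\qquad z_n=P_C(x_n-aAy_n),\\
x_{n+1}=\alpha Sz_n+(1-\alpha)x_n,\qquad g_{n+1}=\alpha\beta(x_n-y_n)+(1-\alpha\beta)g_n.
\end{gathered}$$
*Put $\Gamma=VI(C,aA+I-S)$. This set is non-empty if $S(C)$ is bounded or $F(S)\cap VI(C,A)\neq\emptyset$. Moreover, the following hold.*

1. *If $\Gamma\neq\emptyset$, then there is $q\in\Gamma$ such that $y_n\rightharpoonup q$, $z_n\rightharpoonup q$, $x_n\rightharpoonup Sq$ and $g_n\to Sq-q$.*
2. *In case (1), $g_n\to0$ if and only if $F(S)\cap VI(C,A)\neq\emptyset$, and then $q$ belongs to this set.*
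3. *If $\Gamma=\emptyset$, then $\|x_n\|\to\infty$.*

*Proof.* By (3.8), $T=SJ_a$ is a nonexpansive mapping of $C$ into itself. A point $q\in C$ lies in $\Gamma$ exactly when $q=P_C(Sq-aAq)$, that is, when $q=J_aSq$. So $S$ maps $\Gamma$ bijectively onto $F(T)$, with inverse $J_a$. The assertion on non-emptiness follows from Lemma 2.2 (1) and the inclusion $F(S)\cap VI(C,A)\subset F(T)$.

We compare $\{x_n\}$ with an orbit of the implicit iteration. Let $p_1\in C$ and put
$$p_{n+1}=\alpha Tp_n+(1-\alpha)p_n,\qquad d_n=p_n-Tp_n,\qquad h_n=p_n-J_ap_n.$$
We have $d_{n+1}=(1-\alpha)d_n+Tp_n-Tp_{n+1}$. Convexity and (3.8) give
$$\|d_{n+1}\|^2\le(1-\alpha)\|d_n\|^2+\frac1\alpha\|Tp_n-Tp_{n+1}\|^2\le\|d_n\|^2-\frac1\alpha\|h_{n+1}-h_n\|^2.$$
Hence $\sum_n\|h_{n+1}-h_n\|^2<\infty$.

Put $r_n=x_n-y_n$ and $e_n=x_n-Sz_n-d_n$. Since $y_n\in C$, we have $\|y_n-w_n\|\le\|r_n-g_n\|$. By (2.1) and Lemma 3.5,
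$$\|x_{n+1}-p_{n+1}\|^2\le\|x_n-p_n\|^2-\alpha\|r_n-h_n\|^2+\alpha a^2k^2\|r_n-g_n\|^2-\alpha(1-\alpha)\|e_n\|^2.$$
Again by (2.1),
$$\frac1\beta\|g_{n+1}-h_n\|^2=\Big(\frac1\beta-\alpha\Big)\|g_n-h_n\|^2+\alpha\|r_n-h_n\|^2-\alpha(1-\alpha\beta)\|r_n-g_n\|^2.$$

Define
$$\Phi_n=\|x_n-p_n\|^2+\frac1\beta\|g_n-h_n\|^2,\qquad \Delta_n=\|g_n-h_n\|^2+\|r_n-g_n\|^2+\|e_n\|^2.$$
Add the two preceding relations and use $1-\alpha\beta-a^2k^2=(1-\alpha)\beta$. With $c=\alpha(1-\alpha)\beta$, we obtain
$$\|x_{n+1}-p_{n+1}\|^2+\frac1\beta\|g_{n+1}-h_n\|^2\le\Phi_n-c\Delta_n.$$
Also $\|g_{n+1}-h_n\|\le\sqrt{2\Delta_n}$. By Young's inequality, there is a constant $c'$ such that
$$\Phi_{n+1}\le\Phi_n-\frac c2\Delta_n+c'\|h_{n+1}-h_n\|^2.$$
Therefore $\{\Phi_n\}$ converges and $\sum_n\Delta_n<\infty$. In particular, $\{\|x_n-p_n\|\}$ converges. Together with Lemma 2.2 (3), this proves (3).

Suppose that $\Gamma\ne\emptyset$. For any $p\in F(T)$ we may take $p_n=p$ for all $n$. We find that $\{\|x_n-p\|\}$ converges and that
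$$g_n\to p-J_ap,\qquad r_n-g_n\to0,\qquad x_n-Sz_n\to0. \tag{4.1}$$
In particular $y_n-w_n\to0$. The contraction $u\mapsto P_C(x_n-aAu)$ sends $w_n$ to $y_n$, sends $y_n$ to $z_n$, and fixes $J_ax_n$. Hence $z_n-y_n\to0$ and
$$\|z_n-J_ax_n\|\le\frac{\|y_n-w_n\|}{1-ak}\to0.$$
Thus $x_n-Tx_n\to0$. By Lemma 2.2 (2), $x_n\rightharpoonup p$ for some $p\in F(T)$. Put $q=J_ap$. Then $q\in\Gamma$ and $p=Sq$, and (4.1) gives (1).

If $u\in F(S)\cap VI(C,A)$, then (4.1) applied to $u$ gives $g_n\to0$. Conversely, if $g_n\to0$, then $Sq=q$ and $q=J_aSq=J_aq$. So $q\in F(S)\cap VI(C,A)$, which proves (2). □

**Remark 2.** Freezing $g_n$ at $0$ gives the iteration of [10]. The modification costs one stored vector and one projection, and it needs no further evaluation of $A$ or $S$. By Theorem 4.2, an exact rule without memory cannot have the same convergence property when $\dim H\ge4$.

Using past information in the first half of the extragradient step is an idea of Popov [13]. A point of $\Gamma$ can also be computed by known methods which interleave the evaluations of $A$ and $S$, such as [8] applied to $aA+I-S$, or the splitting of [4]. The point of Theorem 4.4 is that it keeps the composition with $S$ and the full ranges of $a$ and $\alpha$.

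## 5. Applications

The first application returns to Condition (E).

**Theorem 5.1.** *Let $\dim H\ge4$, $k,a>0$ and $\alpha\in(0,1)$. Consider a rule such that, for every $A\in\mathcal M_k$, all runs stop and $W_A$ satisfies Condition (E) with $I-aA$. Then there are $A\in\mathcal M_k$ and a nonexpansive mapping $S:H\to H$ with bounded range such that $F(S)$ and $VI(H,A)$ are non-empty and disjoint, and (1.1) with $W=W_A$ has a nonconstant periodic orbit.*

*Proof.* Condition (E) gives $F(W_A)=VI(H,A)$ by [9, Lemma 3.4], so the rule is exact. Apply Theorem 4.2. The set $F(S)$ is non-empty by Lemma 2.2 (1), and it misses $VI(H,A)$ by Theorem 1.2. □

A typical situation without a common solution is that of several agents who hold different mappings $A_i$ and average their updates. We write $U_a^i$ and $J_a^i$ for the extragradient step and the resolvent of $A_i$. Two agents already suffice for arbitrary dynamics.

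**Theorem 5.2.** *Let $k$, $a$, $\phi_t$ and $C$ be as in Theorem 4.3. For every sufficiently small $\tau>0$, there are strongly monotone $k$-Lipschitz mappings $A_1,A_2:C\to H$ such that*
$$\tfrac12(U_a^1x+U_a^2x)=(\phi_\tau(\xi),0),\qquad\forall x=(\xi,0)\in C.$$

*Proof.* Take $A_1=A$ from Theorem 4.3 with $\alpha=1$. Let $R(\xi,\zeta)=(\xi,-\zeta)$ and $A_2=RA_1R$. Since $RC=C$, we have $U_a^2=RU_a^1R$. For $x=(\xi,0)$, the left side is therefore $\frac12(I+R)U_a^1x=SU_a^1x$. □

If each agent stores one vector, convergence is recovered.

**Theorem 5.3.** *Let $C$ be a non-empty bounded closed convex subset of a Hilbert space $H$, and let $A_1,\dots,A_m:C\to H$ be monotone and $k$-Lipschitz. Let $a$, $\alpha$ and $\beta$ be as in Theorem 4.4. Starting from $x_1\in C$ and $g_1^1,\dots,g_1^m\in H$, define*
$$\begin{gathered}
y_n^i=P_C\big(x_n-aA_iP_C(x_n-g_n^i)\big),\qquad g_{n+1}^i=\alpha\beta(x_n-y_n^i)+(1-\alpha\beta)g_n^i,\\
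x_{n+1}=\frac\alpha m\sum_{i=1}^mP_C(x_n-aA_iy_n^i)+(1-\alpha)x_n.
\end{gathered}$$
*Then $\{x_n\}$ converges weakly to a point $p$ with $p=\frac1m\sum_iJ_a^ip$. If $\bigcap_iVI(C,A_i)\ne\emptyset$, then $p$ belongs to this intersection.*

*Proof.* Apply Theorem 4.4 in $H^m$ to the set $C^m$ and the mapping $(u_1,\dots,u_m)\mapsto(A_1u_1,\dots,A_mu_m)$. Let $S$ be the orthogonal projection onto the diagonal, and start from $(x_1,\dots,x_1)$. The iterates remain on the diagonal, and their weak limit is a fixed point of $SJ_a$. The last assertion follows from Theorem 4.4 (2). □

## References

[1] J.-B. Baillon, R. E. Bruck and S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. **4** (1978), 1–9.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

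[3] H. H. Bauschke, P. L. Combettes and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal. **60** (2005), 283–301.

[4] L. M. Briceño-Arias and D. Davis, *Forward-backward-half forward algorithm for solving monotone inclusions*, SIAM J. Optim. **28** (2018), 2839–2871.

[5] G. Dahlquist and R. Jeltsch, *Generalized disks of contractivity for explicit and implicit Runge–Kutta methods*, Report TRITA-NA-7906, Royal Institute of Technology, Stockholm, 1979.

[6] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS (2022); arXiv:2110.04261.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program. (2025).

[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.

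[9] R. Kubota, W. Takahashi and Y. Takeuchi, *The structure of projection methods for variational inequality problems and weak convergence theorems* (received December 2013).

[10] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

[11] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. **15** (2004), 229–251.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[14] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. **182** (2020), 233–273.

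[15] J. M. Sanz-Serna and K. C. Zygalakis, *Contractivity of Runge–Kutta methods for convex gradient systems*, SIAM J. Numer. Anal. **58** (2020), 2079–2092.

[16] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim. **37** (1999), 765–776.

[17] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[18] W. Takahashi and M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.
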